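\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{Relu}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Slot}{Slot}

\title{Sketch Size and Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Lazic, Singer and Talwar showed that a $k$-sparse binary vector has a
sketch of size $O(k)$ from which a layer of $s$ hidden units can compute any
$s$-sparse linear function. Counting parameters suggests that $s/k$ units might
suffice. We determine the true number. If the sketch has size $q$, between $Ck$
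and $s/C$ for a constant $C$, then $\Theta(sk/q)$ units are necessary and
sufficient with one hidden layer. With two hidden layers the answer is
$\Theta(\min\{sk/q,\sqrt{sk}\})$, and further depth does not help. The lower
bounds allow arbitrary non-linear randomized sketches, unbounded weights, all
the usual activations, and failure probability $1/2$. They show that a fully
connected network must have $k$ times more weights than the target has degrees
of freedom. The proof differentiates the network to obtain a bilinear decoder for
sparse vectors, and shows that no small bilinear decoder exists. For one ReLU
layer it extends to targets of finite precision. It also gives a nearly tight
bound of $\widetilde\Omega(sk)$ on sketches that preserve linear separability
with high probability.
\end{abstract}

\section{Introduction}

A model that reads high-dimensional sparse data often starts by compressing
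it. The compression is fixed before the target function is known, and a neural
network is then fitted to the compressed input. The cost of this arrangement is
governed by the size $q$ of the sketch and the number $n$ of hidden units. In
particular, a fully connected hidden layer has $nq$ weights.

Suppose that the input $x\in\{0,1\}^d$ has at most $k$ ones, and that the
target is $w^\top x$ for a real vector $w$ with at most $s$ non-zero entries.
Daniely, Lazic, Singer and Talwar~\cite{DLST} showed that one layer of $n=s$
rectified linear units (ReLUs) computes the target exactly from a very short
sketch. Their randomized sketch has size $O(k\log(s/\delta))$ and fails with
probability $\delta$, and their deterministic sketch has size $2k+1$. At the
other extreme, one can hash $x$ into $O(sk)$ cells. With good probability
nothing then collides with the support of $w$, and no hidden layer is needed.

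At both extremes the model has about $sk$ weights, although it stores only $s$
real numbers. Parameter counting gives just $nq=\Omega(s)$. For $k=1$ the
problem is one of memorization, where parameter counting is known to give the
right answer. This raises the question: {\it can the sketch and the network be
small at the same time?}

In this work we show that they cannot, and that the extra factor of $k$ is
unavoidable. The reason lies in the shape of the gradient. The derivative of the
output with respect to a weight is the product of a forward signal and a backward
signal. If a network can follow every small change in $w$, then $x$ must be a
fixed bilinear function of these two lists of signals. A dimension count in a
tensor power shows that a small bilinear map reaches very few sparse vectors.

Our contributions are the following.
\begin{itemize}
\item We prove that a single hidden layer requires
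$q+k=\Omega(\min\{d,sk/n\})$, and that a network of any depth requires
$q+k+n=\Omega(\min\{d,sk/n\})$ (Theorem~\ref{thm:main}). In particular, when
$d\gg k$, no sketch of size $O(k)$ improves the width $s$ of~\cite{DLST} by more
than a constant factor.
\item We give matching constructions (Section~\ref{sec:linear}). One hidden
layer can trade width for sketch size along the curve $nq=O(sk)$. A second
hidden layer reduces the number of units from $s$ to $O(\sqrt{sk})$ while the
sketch keeps size $O(k)$.
\item We extend the single-layer bound for ReLUs to integer targets of
$O(k\log(sk))$ bits, with outputs that need only be accurate to $\pm1/2$
(Theorem~\ref{thm:bits}).
\item We show that preserving linear separability, with inverse polynomial
failure probability, takes $\widetilde\Omega(sk)$ dimensions
(Theorem~\ref{thm:proper}). The bound of~\cite{DLST}, which holds already for
constant failure probability, is $\Omega(s)$.
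\end{itemize}
The bounds count units and sketch coordinates. They do not limit the number of
\emph{non-zero} weights, which is nearly linear in $s$ in the randomized
construction of~\cite{DLST}. Like the positive results of~\cite{DLST}, the bounds
for networks concern the value of $w^\top x$ rather than its sign.

\section{Related Work}

\paragraph{Sketches with Shallow Decoders.}
The lower bounds of~\cite{DLST} treat two special decoders: one ReLU per
coordinate needs $q\ge k$, and a linear classifier needs $q=\Omega(s)$. More
recently, Garg, Kleinberg and Peng~\cite{GKP} found nearly tight bounds for
linear sketches with linear decoders. Bangachev et al.~\cite{BBKP} determined the
size needed for decoding with optimal margin, and Li et al.~\cite{Li} found sharp
thresholds for reading Boolean gates from a Gaussian sketch. These results bound
the sketch size when each output has its own unit. We ask how far units can be
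shared.

\paragraph{Computation in Superposition.}
H\"anni et al.~\cite{Hanni} and Adler and Shavit~\cite{AS} evaluate $s$ Boolean
gates on sparse inputs with far fewer than $s$ neurons. Adler and Shavit also
prove a counting lower bound of $\Omega(\sqrt{s\log s})$ neurons for weights of
bounded precision. That bound does not grow with the sparsity. Our task is
real-valued, so the results are not formally comparable. To our knowledge, no
earlier lower bound of this kind grows with the product $sk$.

\paragraph{Memorization.}
One hidden layer memorizes $s$ generic points of $\R^q$ with $O(s/q)$
units~\cite{Baum,BELM}, and two hidden layers need only $O(\sqrt s)$
units~\cite{Huang,YSJ}. Our constructions adapt both ideas. Dimension arguments
for analytic maps are a standard way to count parameters; see
Sontag~\cite{Sontag}. They use the rank of a Jacobian, whereas we use the product
structure of its rows.

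\paragraph{Algebraic Complexity.}
Comparing the dimensions of spaces of products is the method of Shoup and
Smolensky~\cite{SS}. Raz~\cite{Raz} used it to construct maps whose image lies in
no small low-degree image. Theorem~\ref{thm:bilinear} is an approximate,
average-case version of that argument.

\paragraph{Hashing.}
Our sketch is a cuckoo hash table~\cite{PR}. Splitting $k$ lookups among small
tables in this way is standard in private information retrieval~\cite{ACLS}. It
was combined with low-degree polynomials for private set intersection
in~\cite{CLR}.

\section{Notation}

As in~\cite{DLST}, $B_{d,k}$ is the set of vectors in $\{0,1\}^d$ with at most
$k$ ones, and $\Hyp_{d,s}$ is the set of vectors in $\R^d$ with at most $s$
non-zero entries. Here $1\le k,s\le d$. We write $x_T$ for $x$ with the
coordinates outside $T$ set to zero, $\R^T$ for the vectors supported on $T$, and
$\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive
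absolute constants, and $\log$ has base $2$.

A \emph{network with $n\ge1$ units} and weights $\theta$ maps $y\in\R^q$ to
\[
N(y)=\ip{\theta_{n+1}}{(1,y,v_1,\dots,v_n)},\qquad\text{where}\quad
v_r=f_r\big(\ip{\theta_r}{(1,y,v_1,\dots,v_{r-1})}\big).
\]
This allows any depth and any skip connections. The network is
\emph{single-layer} if no hidden unit reads another. The activations $f_r$ are
fixed in advance. We assume that each has a countable family of real-analytic
functions on $\R$, its \emph{branches}, and agrees with one of them at every
point. Examples are $\relu(a)=\max\{0,a\}$, thresholds, polynomials, the sigmoid,
GELU, sine and the floor function. All our constructions use only $\relu$.

A \emph{sketch of size $q\ge1$} is an arbitrary map $\phi:B_{d,k}\to\R^q$ that
depends on a random seed. It \emph{supports} a class of networks \emph{with error
$\delta$} if for every $w\in\Hyp_{d,s}$ there is a network $N_w$ in the class,
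which may depend on the seed, such that
\[
\Pr\big[N_w(\phi(x))=w^\top x\big]\ge1-\delta
\qquad\text{for every }x\in B_{d,k}.
\]
This is the guarantee of Theorem~5.1 and Corollary~7.4 of~\cite{DLST}.

\section{Sketching}\label{sec:sketch}

Let $m=15k$ and $t\ge2$, and let $h_1,\dots,h_t:[d]\to[m]$ be independent,
uniformly random functions. A \emph{placement} of $x\in B_{d,k}$ puts each
$i\in\supp(x)$ in one of the slots $h_1(i),\dots,h_t(i)$, with at most one index
per slot. If a placement exists, fix one, and let $\Slot(x)\in\{0,\dots,d\}^m$
list the contents of the slots, with $0$ for an empty slot. Otherwise let
$\Slot(x)=0$. The next estimate is standard.

\begin{lem}\label{lem:cuckoo}
Every $x\in B_{d,k}$ has a placement with probability at least $1-m^{1-t}$.
\end{lem}
\begin{proof}
If there is none, Hall's theorem gives $j+1$ indices of $\supp(x)$ whose hash
values all lie in a set of $j$ slots, for some $1\le j<k$. For a given $j$ this has
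probability at most
\[
\binom{k}{j+1}\binom mj\Big(\frac jm\Big)^{t(j+1)}
\le\frac jm\Big(\frac{e^2k}{m}\Big)^{j+1}\Big(\frac jm\Big)^{(t-2)(j+1)}
\le j\,2^{-j-1}m^{1-t}.
\]
The last step uses $(j/m)^{j+1}\le j\,15^{-j}/m\le1/m$. Finally,
$\sum_{j\ge1} j\,2^{-j-1}=1$.
\end{proof}

Given $w\in\Hyp_{d,s}$, let $I_a$ be the set of $i\in\supp(w)$ that some $h_j$
sends to slot $a$. Define $W_a:\{0,\dots,d\}\to\R$ by $W_a(y)=w_y$ for $y\in I_a$
and $W_a(y)=0$ otherwise. Then $\sum_a|I_a|\le ts$, and whenever $x$ has a
placement,
\begin{equation}\label{eq:slots}
w^\top x=\sum_{a=1}^m W_a\big(\Slot(x)_a\big).
\end{equation}

\section{Sparse Linear Functions}\label{sec:linear}

By~\eqref{eq:slots}, it suffices to implement the univariate functions $W_a$.
With one hidden layer, a longer sketch lets each unit store several entries
of $w$.

\begin{thm}\label{thm:one}
For all integers $L\ge1$ and $t\ge2$, there is a sketch of size $30kL$ that
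supports single-layer ReLU networks with at most $ts/L+30k$ units, with error
$(15k)^{1-t}$.
\end{thm}
\begin{proof}
For each entry $y$ of $\Slot(x)$, the sketch lists $y,y^2,\dots,y^{2L}$. Split
$I_a$ into at most $|I_a|/L+2$ pieces of size at most $L$, so that $w$ has constant
sign on each piece. For a piece $J$, let $Q$ be the polynomial of degree less than
$|J|$ with $Q(i)=|w_i|$ for $i\in J$. If $\Lambda$ is large enough, then for
$y\in\{0,\dots,d\}$ the unit
\[
\relu\Big(Q(y)-\Lambda\prod_{i\in J}(y-i)^2\Big)
\]
outputs $|w_y|$ when $y\in J$ and $0$ otherwise. Its argument is an affine function
of the sketch, and $W_a$ is a signed sum of these units.
\end{proof}

With two hidden layers, the network can lengthen the sketch by itself.

\begin{thm}\label{thm:two}
The sketch $\Slot$, of size $15k$, supports ReLU networks with two hidden layers
and at most $62\sqrt{tsk}$ units, with error $(15k)^{1-t}$.
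\end{thm}
\begin{proof}
Fix a slot $a$ with $I_a\ne\emptyset$, and let $L=\lceil\sqrt{|I_a|}\,\rceil$. Cut
$\{0,\dots,d\}$ into at most $L$ intervals, each containing at most $L$ elements
of $I_a$. For each left endpoint $p$, the first layer has the units $\relu(y-p)$
and $\relu(y-p+1)$. On integers their difference is $\one[y\ge p]$. Hence these
units span all functions on $\{0,\dots,d\}$ that are affine on each interval.

Split $I_a$ into at most $2L$ pieces, so that $w$ has constant sign on each piece
and no piece meets an interval twice. For a piece $J$ and $j\in\{-1,0,1\}$, let
$A_j(y)=|w_i|(y-i+j)$ on the interval containing $i\in J$, and let $A_j=0$ on the
intervals that miss $J$. Then
\[
\relu(A_1(y))-2\relu(A_0(y))+\relu(A_{-1}(y))
\]
equals $|w_y|$ for $y\in J$ and $0$ otherwise. So $W_a$ costs at most
$8L\le16\sqrt{|I_a|}$ units. By Cauchy--Schwarz the total is at most
$16\sqrt{15k\cdot ts}\le62\sqrt{tsk}$.
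\end{proof}

Networks with fewer than $k$ units are covered by the count-min
sketch~\cite{CM}, at the cost of logarithmic factors and more depth.

\begin{thm}\label{thm:cm}
Let $g\in[s]$ and $t=\lceil\ln((g+1)/\delta)\rceil$. There is a linear sketch of
size $O(tsk/g)$ that supports ReLU networks with $(g+1)t$ units, with error
$\delta$.
\end{thm}
\begin{proof}
Let $L=\lceil s/g\rceil$. Use $t$ independent random functions $h_j$ into
$\lceil ekL\rceil$ cells, and store $Y_{l,j}=\sum_{i:h_j(i)=l}x_i$. Split
$\supp(w)$ into at most $g+1$ pieces of constant sign and size at most $L$. For a
piece $J$ we have
$\sum_{i\in J}|w_i|Y_{h_j(i),j}\ge\sum_{i\in J}|w_i|x_i$. Equality fails only if an
element of $J$ collides with a different element of $\supp(x)$, which has
probability at most $1/e$. So the minimum over $j$ is exact with probability at
least $1-e^{-t}$. It takes $t-1$ units, since $\min\{a,b\}=a-\relu(a-b)$. A union
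bound over the pieces finishes the proof.
\end{proof}

\section{Bilinear Decoders}\label{sec:bilinear}

We now turn to lower bounds. Let $D=ku\le d$ for an integer $u\geq 1$, and divide
$[D]$ into $k$ \emph{blocks} of size $u$. Let $X\subseteq B_{d,k}$ consist of the
vectors that have exactly one $1$ in each block. We view $X$ as a subset of
$\R^D$, and all averages over $x$ are uniform on $X$. We write $z^a\in\R^u$ for
block $a$ of $z\in\R^D$.

A map $z:X\to\R^D$ is \emph{$(\alpha,\beta)$-bilinear} if
\[
z(x)=\sum_{i=1}^{\alpha}\sum_{j=1}^{\beta}\lambda_i(x)\,\rho_j(x)\,V_{ij}
\]
for fixed vectors $V_{ij}$. The \emph{left factors} $\lambda_i$ and the
\emph{right factors} $\rho_j$ are arbitrary real functions on $X$. For $\gamma>0$,
the map \emph{$\gamma$-recovers} block $a$ of $x$ if $z^a(x)\ne0$ and
$\ip{z^a(x)}{x^a}^2\ge\gamma\|z^a(x)\|^2$.

The values of $z$ span at most $\alpha\beta$ dimensions, so recovery should
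require $\alpha\beta=\Omega(D)$. Passing to a tensor power gains a factor of $k$.

\begin{thm}\label{thm:bilinear}
If an $(\alpha,\beta)$-bilinear map $\gamma$-recovers at least $k/2$ blocks on
average, then
\[
(\alpha+k)(\beta+k)\ge\frac{\gamma\,kD}{4000}\,.
\]
The hypothesis holds with $\gamma=1/2$ whenever $\Ex_x\|z(x)-x\|^2\le k/4$.
\end{thm}
\begin{proof}
Let $j=\lceil k/4\rceil$ and $A=(\alpha+k)(\beta+k)$. Fix a set $J$ of $j$ blocks
and expand $\bigotimes_{a\in J}z^a(x)$. Each term is a fixed tensor, times a
monomial of degree $j$ in the left factors, times a monomial of degree $j$ in the
right factors. Collecting equal monomials, we see that for all $x$ this tensor
lies in one subspace $E$, with
\[
\dim E\le\binom{\alpha+j-1}{j}\binom{\beta+j-1}{j}
\le\Big(\frac{e^2A}{j^2}\Big)^j.
\]

The tensor $\bigotimes_{a\in J}x^a$ is uniformly distributed over an orthonormal
basis with $u^j$ elements. Hence its projection onto $E$ has expected squared
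length $\dim E/u^j$. If every block of $J$ is $\gamma$-recovered, this squared
length is at least $\gamma^j$, because cosines multiply under tensor products.
Apply Markov's inequality, and take a union bound over the at most $(ek/j)^j$
sets $J$:
\[
\Pr_x[\text{at least $j$ blocks are $\gamma$-recovered}]
\le\Big(\frac{e^3kA}{\gamma uj^3}\Big)^j
\le\Big(\frac{64e^3A}{\gamma kD}\Big)^j.
\]
The number of recovered blocks is at most $k$ and has mean at least $k/2$, so the
left side is at least $1/3$. Therefore $A\ge\gamma kD/(192e^3)$, and
$192e^3<4000$.

For the last claim, a block with $\|z^a(x)-x^a\|^2\le1/2$ is
$\frac12$-recovered. At most $2\|z(x)-x\|^2$ blocks violate this condition.
\end{proof}

\section{Lower Bound for Improper Learning}\label{sec:lower}

\begin{thm}\label{thm:main}
Suppose that a sketch of size $q$ supports networks with $n$ units, with error
$1/2$. Then
\[
q+k+n\ge c\,\min\Big\{d,\frac{sk}{n}\Big\}.
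\]
If the networks are single-layer, then $q+k\ge c\,\min\{d,sk/n\}$.
\end{thm}

We may assume that $\min\{d,sk/n\}\ge k$, since otherwise there is nothing to
prove. The sketch does not know the support of $w$. When $n<k$ we exploit this
by running about $k/n$ networks, for disjoint supports, on the same sketch. Set
\[
g=\lceil k/n\rceil,\qquad u=\big\lfloor\min\{d,gs\}/k\big\rfloor,\qquad D=ku,
\]
and let $X$ be as in Section~\ref{sec:bilinear}. Then $k\le gn\le k+n$ and
$D\ge\min\{d,gs\}/2\ge s/2$. Partition $[D]$ into $\lceil D/s\rceil\le g$
\emph{parts} of size at most $s$.

\begin{lem}\label{lem:arith}
If a $(3gn,\beta)$-bilinear map $\frac12$-recovers at least $k/2$ blocks on
average, then $\beta+k\ge c\,\min\{d,sk/n\}$.
\end{lem}
\begin{proof}
Theorem~\ref{thm:bilinear} gives $4gn(\beta+k)\ge k\min\{d,gs\}/16000$. If
$n\ge k$, then $g=1$ and $k\min\{d,gs\}/(gn)=sk/n$. If $n<k$, then $gn\le2k$ and
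this ratio is at least $\min\{d/2,sk/n\}$.
\end{proof}

It remains to turn networks into a bilinear map. Fix a part $T$, a map $\phi$ and
a set $G\subseteq X$. Choose a branch of the activation for each unit and each
$x\in G$. With these branches substituted, the output on $\phi(x)$ is an analytic
function $F_x(\theta)$ of the weights, defined for all $\theta$. In the
single-layer case, $\theta$ includes only the weights allowed there. For
$w\in\R^T$, we say that $(\phi,w)$ \emph{fits} $G$ if some choice of branches and
some $\theta$ give $F_x(\theta)=w^\top x$ for all $x\in G$. In particular,
$(\phi,w)$ fits the set of inputs on which any given network is correct.

We use two classical facts. The common zero set of finitely many real-analytic
functions on a Euclidean space is a countable union of analytic
submanifolds~\cite[Section~2]{BM}. For a smooth map between manifolds, the image
of the points where the differential is not surjective has measure
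zero~\cite{Sard}.

\begin{lem}\label{lem:linearize}
Suppose that $(\phi,w)$ fits $G$ for a set of $w\in\R^T$ of positive measure.
Then $x\mapsto\one[x\in G]\,x_T$ is $(n+1,\,1+q+n)$-bilinear, and its first $1+q$
right factors can be taken to be $(1,\phi(x))$. In the single-layer case it is
$(2n+1,\,1+q)$-bilinear, with right factors $(1,\phi(x))$.
\end{lem}
\begin{proof}
There are countably many choices of branches. For one of them, the set
\[
Z=\{(\theta,w): F_x(\theta)=w^\top x\text{ for all }x\in G\}
\]
has a projection to $\R^T$ of positive measure. By the first fact, so does some
submanifold contained in $Z$. By the second, this submanifold has a point
$(\theta^*,w^*)$ at which its tangent space projects onto $\R^T$. For each
$i\in T$, choose a tangent vector $(\theta^{(i)},e_i)$ at that point.
Differentiating the equations of $Z$ along it gives
\begin{equation}\label{eq:tangent}
x_i=\ip{\nabla F_x(\theta^*)}{\theta^{(i)}}\qquad\text{for all }x\in G,\ i\in T.
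\end{equation}
Note that $\theta^{(i)}$ does not depend on $x$.

Evaluate the network at $\theta^*$ with the branches chosen for $x$, and let
$\rho(x)=(1,\phi(x),v_1,\dots,v_n)$. Let $\lambda_r(x)$ be the derivative of the
output with respect to the argument of the activation at unit $r$, and let
$\lambda_{n+1}(x)=1$. By the chain rule,
\[
\frac{\partial F_x}{\partial\theta_{r,j}}(\theta^*)=\lambda_r(x)\,\rho_j(x).
\]
Put $V_{rj}=(\theta^{(i)}_{r,j})_{i\in T}$, with $V_{rj}=0$ if the network has no
such weight. Then~\eqref{eq:tangent} reads
$x_T=\sum_{r,j}\lambda_r(x)\rho_j(x)V_{rj}$ for $x\in G$.

In a single-layer network, a hidden value $v_r$ occurs as a right factor only
together with $\lambda_{n+1}=1$. We may therefore treat $v_r$ as a left factor
and pair it with the right factor $1$. In both cases we finish by setting all
left factors to zero outside $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
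We first choose a hard target for each part $T$. Call $(\phi,w)$
\emph{exceptional} if it fits some $G$ for which
$\{w'\in\R^T:(\phi,w')\text{ fits }G\}$ has measure zero. The pairs that fit a
given $G$ form a countable union of projections of closed subsets of a Euclidean
space. They are therefore a Borel set, and so are the exceptional pairs. There
are finitely many sets $G$, so for each $\phi$ the exceptional $w$ have measure
zero. By Fubini's theorem there is $w_T\in\R^T$ such that $(\phi,w_T)$ is almost
surely not exceptional.

Let $G_T$ be the set of $x\in X$ with $N_{w_T}(\phi(x))=w_T^\top x$, and let
\[
z(x)=\sum_T\one[x\in G_T]\,x_T .
\]
Thus $z(x)$ is $x$ with some of its ones erased. For every $x$, each one survives
with probability at least $1/2$ over the seed. We can therefore fix a seed for
which no $(\phi,w_T)$ is exceptional and at least $k/2$ ones survive on average
over $x$. The block of a surviving one is $\frac12$-recovered.

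Apply Lemma~\ref{lem:linearize} to each part, and add the resulting maps. They
share the right factors $(1,\phi(x))$. Hence $z$ is $(3gn,\beta)$-bilinear, where
$\beta=1+q+gn\le1+q+k+n$ in general and $\beta=1+q$ in the single-layer case.
Lemma~\ref{lem:arith} completes the proof.
\end{proof}

\begin{cor}\label{cor:tight}
Let $30k\le q\le s/C$ and $1/(15k)\le\delta\le1/2$. The least $n$ for which a
sketch of size $q$ supports ReLU networks with $n$ units, with error $\delta$, is
\begin{align*}
&\Theta(sk/q)&&\text{for one hidden layer,}\\
&\Theta\big(\min\{sk/q,\sqrt{sk}\}\big)
&&\text{for at most two hidden layers, and for unrestricted depth.}
\end{align*}
\end{cor}
\begin{proof}
For the upper bounds, use Theorems~\ref{thm:one} and~\ref{thm:two} with $t=2$ and
$L=\lfloor q/(30k)\rfloor$, and note that $k\le sk/q$. For the lower bounds, let $c$
be as in Theorem~\ref{thm:main}. If $C$ is large, then
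$q+k+\sqrt{sk}<cs\le cd$. So a single layer needs $2qn\ge csk$, and any network
with $n\le\sqrt{sk}$ needs $(2q+n)n\ge csk$.
\end{proof}

\section{Approximate Computation}

The proof above uses generic real targets and exact outputs. For the architecture
of~\cite{DLST}, both requirements can be relaxed. The following theorem is proved
in Appendix~\ref{app:bits}.

\begin{thm}\label{thm:bits}
Let $\phi$ be a sketch of size $q$, and let
$b\ge C\min\{k,\,1+nq/s\}\log(2sk)$ be an integer. Suppose that every
$w\in\Hyp_{d,s}$ with entries in $\{0,\dots,2^b-1\}$ has a single-layer ReLU
network $N_w$ with $n$ units, which may depend on the seed, such that
\[
\Pr\big[\,|N_w(\phi(x))-w^\top x|\le1/2\,\big]\ge9/10
\qquad\text{for every }x\in B_{d,k}.
\]
Then $q+k\ge c\,\min\{d,sk/n\}$.
\end{thm}

Most of this precision is spent on finding many targets whose networks switch on
the same units. If the set of active units does not depend on the target, then
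weights $\pm1$ and constant relative error are enough.

\begin{thm}\label{thm:gates}
Let $s=ku$, let $X$ be as in Section~\ref{sec:bilinear} with $D=s$, and let $w$ be
uniform in $\{\pm1\}^s$. Fix maps $\phi:X\to\R^q$ and
$\sigma_1,\dots,\sigma_n:X\to\R$, and let
\[
f_w(x)=\sum_{r=1}^n\sigma_r(x)\,\ip{\theta_r(w)}{\phi(x)},
\]
where $\theta_r$ depends arbitrarily on $w$. If
$\Ex_{w,x}(f_w(x)-w^\top x)^2\le\frac14\Ex_{w,x}(w^\top x)^2$, then
$(n+k)(q+k)\ge sk/8000$.
\end{thm}
\begin{proof}
The map $z(x)=\Ex_w[f_w(x)\,w]$ is $(n,q)$-bilinear. The coordinates of $w$ are
orthonormal functions, so Bessel's inequality gives
$\|z(x)-x\|^2\le\Ex_w(f_w(x)-w^\top x)^2$. Since $\Ex_w(w^\top x)^2=k$,
Theorem~\ref{thm:bilinear} applies with $\gamma=1/2$.
\end{proof}

\section{Lower Bound for Proper Learning}

We finally consider classification by a halfspace on the sketch. For
$w\in B_{d,s}$ and $x\in B_{d,k}$, the classifier $\sgn(w^\top x-\frac12)$ has
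margin $\Omega(1/\sqrt{sk})$. A random projection of size $O(sk\log(1/\delta))$
therefore preserves it with probability $1-\delta$~\cite{AV}. Daniely et al.\
proved that $\Omega(s)$ dimensions are needed when $k=1$. We show that the factor
$k$ is needed as well when $\delta$ is small.

We use a theorem of Forster~\cite{Forster}. Given a finite family of at least $q$
vectors in $\R^q$, any $q$ of which are linearly independent, there is an invertible
matrix $M$ such that the normalized images $\tilde\psi=M\psi/\|M\psi\|$ satisfy
$\Ex\,\tilde\psi\tilde\psi^\top=I/q$, the average being over the family.

\begin{thm}\label{thm:proper}
Let $d\ge sk$. Suppose that jointly random maps $\phi:B_{d,k}\to\R^q$ and
$\psi:B_{d,s}\to\R^q$ satisfy
\[
\Pr\Big[\sgn\ip{\psi(w)}{\phi(x)}=\sgn\big(w^\top x-\tfrac12\big)\Big]
\ge1-\frac1{8sk}
\]
for all $x$ and $w$, where $\sgn0=0$. Then $q+k\ge c\,sk/\log(2sk)$.
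\end{thm}
\begin{proof}
We may assume that $q\le sk$. We may also assume that $q\le2^s$, since otherwise
$s<\log(sk)$ and the bound is trivial. Take $X$ with $k$ blocks of size $u=s$. For
a block $a$ and $\xi\in\{\pm1\}^s$, let $\psi_a(\xi)=\psi(w)$, where $w$ is the
indicator of the coordinates of block $a$ at which $\xi$ is $1$. The correct label
of $x$ is then $\ip{\xi}{x^a}$.

Fix $\phi$ and $\psi$ that err on at most a $1/(8q)$ fraction of the triples
$(a,x,\xi)$. Call $(a,x)$ \emph{good} if they err on at most a $1/(4q)$ fraction of
the $\xi$. At least half of the pairs are good. Perturb the vectors $\psi_a(\xi)$
into general position, keeping all correct signs. Forster's theorem then gives,
for each $a$, a matrix $M_a$ and unit vectors $\tilde\psi_a(\xi)$. Define
\[
z^a(x)=\Ex_\xi\big[\ip{\tilde\psi_a(\xi)}{M_a^{-\top}\phi(x)}\;\xi\big].
\]
The map $z$ is linear in $\phi(x)$, so it is $(1,q)$-bilinear.

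Fix a good pair, so that $\phi(x)\ne0$. Let $F(\xi)$ be the inner product above,
divided by $\|M_a^{-\top}\phi(x)\|$. Its sign is the predicted label, and $z^a(x)$
is a positive multiple of $\hat z=\Ex_\xi[F(\xi)\,\xi]$. We have $|F|\le1$ and
$\Ex F^2=1/q$, so $\mu=\Ex|F|$ is at least $1/q$. Since the pair is good,
\[
\ip{\hat z}{x^a}\ge\mu-\frac{2}{4q}\ge\frac\mu2 .
\]
Next let $\tau=2\sqrt{\ln(2q)}$. For any unit vector $\nu$, Hoeffding's inequality
gives $\Pr[|\ip\nu\xi|>\tau]\le2e^{-\tau^2/2}\le q^{-2}$. Splitting on this event
and using Cauchy--Schwarz, we get
\[
\ip{\hat z}{\nu}=\Ex\big[F(\xi)\ip\nu\xi\big]\le\tau\mu+\frac1q\le(\tau+1)\mu .
\]
Thus $\|\hat z\|\le(\tau+1)\mu$, and block $a$ of $x$ is $\gamma$-recovered with
$\gamma=1/(4(\tau+1)^2)$. Theorem~\ref{thm:bilinear} gives
$(1+k)(q+k)\ge\gamma sk^2/4000$, which implies the claim.
\end{proof}

\section{Conclusions}

We have determined, up to constant factors, how many hidden units are needed to
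compute sparse linear functions from a sketch of size between $Ck$ and $s/C$. The
deterministic construction of Daniely et al.\ lies on the optimal single-layer
curve $nq=\Theta(sk)$, and their randomized construction lies within a logarithmic
factor of it. A second layer brings the number of units down to
$\Theta(\sqrt{sk})$, and no further gain is possible from depth.

Two questions remain open. We do not know whether the factor $k$ persists for
unrestricted networks when the target has weights $\pm1$, or when only the sign of
the output matters. Theorems~\ref{thm:gates} and~\ref{thm:proper} settle two
special cases. We also do not know the trade-off for $s$-sparse polynomials. Our
lower bounds apply to them, since they include linear functions, but our
constructions do not.

\appendix

\section{Finite Precision}\label{app:bits}

We prove Theorem~\ref{thm:bits}. The derivative in Lemma~\ref{lem:linearize} is
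replaced by differences between networks that switch on the same units.

We may assume that $nq\le sk$ and $\min\{d,sk/n\}\ge k$. Then
$b\ge\frac C2(1+nq/s)\log(2sk)$. Take $g$, $u$, $D$, $X$ and the parts as in
Section~\ref{sec:lower}. Let $R=2^b$ and $\bar\phi=(1,\phi)$. By moving the
magnitudes of the output weights inside the ReLUs and adding zero units, we can
write every network as
\begin{equation}\label{eq:gated}
N(\phi(x))=\sum_{r=0}^{2n}(-1)^r\sigma_r(x)\ip{\theta_r}{\bar\phi(x)},
\end{equation}
where $\sigma_0=1$ and $\sigma_r(x)=\one[\ip{\theta_r}{\bar\phi(x)}>0]$ for
$r\ge1$.

For a part $T$ and $w\in\{0,\dots,R-1\}^T$, say that $N_w$ \emph{fails} on $x$ if
$|N_w(\phi(x))-w^\top x|>1/2$. Let
\[
\ell_T(w)=\Ex_x\big[\|x_T\|^2\,\one[N_w\text{ fails on }x]\big],
\]
and let $\bar\ell_T$ be its average over $w$. Since $\sum_T\|x_T\|^2=k$, we can fix
a seed with $\sum_T\bar\ell_T\le k/10$. The next three steps concern a single part
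$T$.

\paragraph{Many targets share their active units.}
The \emph{record} of $w$ at $x$ consists of the bits
$\sigma_1(x),\dots,\sigma_{2n}(x)$ of $N_w$, together with a bit saying whether
$N_w$ fails on $x$. We first count the possible records on $M$ given inputs.
Recall that $M$ affine functions on $\R^p$ have at most $(2M+1)^p$ sign patterns.
Hence the bits $\sigma_r$ have at most $(2M+1)^{2n(q+1)}$ patterns. Once these are
fixed, \eqref{eq:gated} shows that the failure bits are determined by the signs of
$2M$ affine functions of $(\theta,w)$. This pair has at most
$P=(2n+1)(q+1)+s\le7sk$ coordinates. In total there are at most $(5M)^{2P}$
patterns of records.

Let $\eta=1/(100sk)$, and draw $M=\lceil4P\ln(5|X|)/\eta\rceil$ independent inputs
from $X$. Two patterns on $X$ that differ on more than an $\eta$ fraction of $X$
agree on this sample with probability at most $e^{-\eta M}$. There are fewer than
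$(5|X|)^{4P}$ such pairs, so some sample separates them all. As $|X|=u^k$ and
$u\le sk$, we have $\log M=O(\log(2sk))$.

At least half of the targets satisfy $\ell_T(w)\le2\bar\ell_T$. Among these, let
$W$ be a largest set with equal records on the sample. Then
\[
|W|\ge R^{|T|}/K,\qquad\text{where}\quad
\log K=\log\big(2(5M)^{2P}\big)=O\big((nq+s)\log(2sk)\big).
\]
Any two members of $W$ have equal records on all but an $\eta$ fraction of $X$.

\paragraph{These targets span most directions.}
Fix $w_0\in W$. Choose $w_1,\dots,w_p\in W$ so that the vectors $w_i-w_0$ form a
basis of the span of $W-w_0$, of the largest possible volume. Let $\Delta$ be the
matrix with these columns, and note that $p\le s$. By Cramer's rule, each $w-w_0$
with $w\in W$ is a combination of the columns with coefficients in $[-1,1]$.

Let $\Pi$ be the orthogonal projection onto the left singular vectors of $\Delta$
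with singular value at least $10\sqrt s$, and let
$\kappa=|T|-\operatorname{rank}\Pi$. For $w\in W$,
\[
\|(I-\Pi)(w-w_0)\|\le10s\qquad\text{and}\qquad\|w-w_0\|\le R\sqrt s.
\]
The open unit cubes centered at the points of $W$ are disjoint. They lie in a
rotated box with $\kappa$ sides of length $21s$ and $|T|-\kappa$ sides of length
$21sR$. Comparing volumes gives $\kappa b\le\log K+s\log(21s)$. If $C$ is large
enough, it follows that $\kappa\le s/200$.

\paragraph{The bilinear map.}
Let $G$ be the set of $x$ at which $w_0,\dots,w_p$ have equal records and
$N_{w_0}$ does not fail. Then
\begin{equation}\label{eq:outside}
\Ex_x\big[\|x_T\|^2\,\one[x\notin G]\big]\le2\bar\ell_T+ks\eta
=2\bar\ell_T+\frac1{100}.
\end{equation}
Let $H(x)\in\R^p$ have entries $N_{w_i}(\phi(x))-N_{w_0}(\phi(x))$. On $G$ we have
$\Delta^\top x_T=H(x)+\epsilon(x)$, with $\|\epsilon(x)\|_\infty\le1$. The singular
value decomposition gives a matrix $A$ of norm at most $1/(10\sqrt s)$, with the
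same range as $\Pi$, such that $A\Delta^\top=\Pi$. Let $\bar x=\Ex_x\,x_T$, and put
\[
z_T(x)=\one[x\in G]\,\big(AH(x)+(I-\Pi)\bar x\big).
\]
On $G$ all $p+1$ networks have the same bits $\sigma_r$. So by~\eqref{eq:gated},
$z_T$ is $(2n+1,\,q+1)$-bilinear, with left factors $\one[x\in G]\,\sigma_r(x)$ and
right factors $\bar\phi(x)$.

For $x\in G$ we have $x_T-z_T(x)=(I-\Pi)(x_T-\bar x)+A\epsilon(x)$, and the two
terms are orthogonal. The covariance matrix of $x$ is at most $I/u$, so the first
term has expected squared length at most $\kappa/u$. The second has squared length
at most $1/100$. Together with~\eqref{eq:outside}, this gives
\[
\Ex_x\|x_T-z_T(x)\|^2\le2\bar\ell_T+\frac1{50}+\frac{s}{200u}.
\]

\paragraph{Summing over the parts.}
The number of parts is at most $g\le k$. Since $D\ge s/2$, it is also at most
$2D/s=2ku/s$. Therefore $z=\sum_Tz_T$ satisfies
\[
\Ex_x\|x-z(x)\|^2\le\frac k5+\frac k{50}+\frac k{100}\le\frac k4 .
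\]
The map $z$ is $(3gn,\,q+1)$-bilinear. By the last claim of
Theorem~\ref{thm:bilinear}, it $\frac12$-recovers at least $k/2$ blocks on average.
Lemma~\ref{lem:arith} completes the proof. \qed

\end{document}
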